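# Convex Risk Minimization with Limited Memory at the I/O Cost of a Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block minimization trains a linear model on data $K$ times larger than memory by loading one block at a time. Its known guarantees deteriorate polynomially with the conditioning of the problem or with the required accuracy. We remove this dependence for every *Empirical Risk Minimization (ERM)* problem with scalar convex losses and a separable convex regularizer of at most quadratic growth, including Lasso, SVM and logistic regression. Take a densely stored $N\times d$ data matrix, a writable disk and $M$ words of memory, and let $K=Nd/M$ and $r=\min(N,d)$. Our randomized algorithm, analyzed in exact real arithmetic, reaches accuracy $\epsilon$ with $\tilde O(K(1+r/\sqrt M))$ block transfers. The hidden factor is polylogarithmic in $N$, $d$, $1/\epsilon$ and a bound on the magnitudes of the input and the solution. Up to that factor, this is the cost of forming one Gram matrix by blocked multiplication. It is at most $\tilde O(K^{3/2})$, and it is the optimal $\tilde O(K)$ when an $r\times r$ matrix fits in memory.

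## 1 Introduction

When a training set exceeds the memory of a machine, learning time is governed by traffic to and from the disk. The excess is often moderate, for example a factor of ten. One would like the amount of traffic to depend on this factor and on little else.

Block minimization was introduced for linear SVM [23, 3]. Yen, Lin and Lin [22] extended it to general convex ERM by adding a proximal term. With $K$ blocks they obtain $O(K\log^2(1/\epsilon))$ block steps for polyhedral problems and $O(K\epsilon^{-1}\log(1/\epsilon))$ for smooth losses. These bounds hide data-dependent quantities, such as Hoffman constants, which are not controlled by $K$.

Interior point methods replace conditioning by dimension. Linear programs in $d$ variables take $\tilde O(\sqrt d)$ iterations [13], which can be run in $\tilde O(\sqrt d)$ read-only passes with $\tilde O(d^2)$ memory [15]. Fast in-memory implementations exist for linear programs [5, 2] and for ERM [14, 16]. They consult the data, or a structure of comparable size, in each of polynomially many iterations. The closest work in spirit is [24], which solves linear programs in matrix multiplication time and also uses a randomized mirror descent loop, driven there by a sampler for the residual.

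In this paper, we show that $\tilde O(K(1+r/\sqrt M))$ transfers suffice for arbitrary scalar convex losses and separable regularizers, under the magnitude bounds and machine model of Section 2. No smoothness or strong convexity is assumed, the data matrix may have any shape, and the parameter vector need not fit in memory. In particular, dense data ten times larger than memory can be fitted to high accuracy with polylogarithmically many transfers.

The method has two parts. The inner part makes the proximal center of [22] a variable, and estimates gradients from random probes that do not depend on the iterates. All probes can therefore be computed in advance by matrix products, written to disk, and read back once in order. The outer part adjusts a diagonal metric so that polylogarithmically many such sweeps suffice.

Several ingredients are borrowed. The sweep is optimistic stochastic mirror descent [18, 10], with noise absorbed by the objective as in [19]. The row sampling follows [20, 4]. The metric update is the natural-gradient update of Gaussian variational inference [17, 11], and it plays the role that Lewis weights play in [13].

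## 2 Problem Setup

Given $X\in\mathbb R^{N\times d}$ with rows $x_i$, we consider

$$\min_{w\in\mathbb R^d}\ F(w)=\sum_{i=1}^N L_i(x_i^Tw)+\sum_{j=1}^d R_j(w_j),\tag{1}$$

where $L_i,R_j:\mathbb R\to\mathbb R$ are convex and each is described by $O(1)$ words. Examples are the square, hinge, squared hinge, logistic and quantile losses with L1, L2 or elastic-net regularization. We write $F^*$ for the optimal value.

**Definition 1 (Bounded Instance).** *Problem (1) is $\Gamma$-bounded, for a known $\Gamma\ge2$, if $|X_{ij}|\le\Gamma$, all subgradients of $L_i$ and $R_j$ at $s$ have magnitude at most $\Gamma(1+|s|)$, and some minimizer has $\|w^*\|_\infty\le\Gamma$.*

For $\epsilon\le1/2$ put $\Lambda=\log(Nd\Gamma/\epsilon)$. By enlarging $\Gamma$ we assume that $\Lambda$ exceeds a large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$, and $C$ denotes absolute constants that may change between occurrences.

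**Definition 2 (Limited-Memory Model).** *Memory holds $M$ words, where $C\le M\le Nd$. The input lies on a writable disk. A* transfer *reads or writes at most $M$ consecutive words. We set $K=Nd/M$.*

Words are real numbers, arithmetic is exact, and uniform and Gaussian samples are available. We also allow exact *scalar subroutines*: evaluating the conjugate or the Gaussian smoothing of one scalar function, with derivatives, and solving a monotone equation in one unknown. These involve $O(1)$ words and no transfers.

**Lemma 1 (Normal Form).** *After at most one transposition and $O(1)$ matrix-vector products, a $\Gamma$-bounded instance reduces to minimizing*

$$F(w)=\sum_{i=1}^n f_i(a_i^Tw),\qquad f_i(s)=f_i^0(s)+\tfrac m2s^2,\tag{2}$$

*to accuracy $e^{-O(\Lambda)}$. Here $n=N+d$, there are $\min(N,d)$ variables, and each $f_i^0$ is convex and $\bar\Gamma$-Lipschitz. The matrix $A$ with rows $a_i$ satisfies $A^TA\succeq I$, and $1\le\|A\|,\bar\Gamma,1/m\le e^{O(\Lambda)}$.*

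The proof is in Appendix B. When discussing (2), we reuse $d$ for the number of variables and $\epsilon$ for the accuracy.

## 3 Augmented Sweep

The inner problem is to minimize $J(t)=\sum_iJ_i(t_i)$ over a $d$-dimensional subspace $\mathcal L\subset\mathbb R^n$. Each $J_i$ is smooth and strongly convex, with $J_i(0)=0$. We are given weights $\pi$ such that

$$\pi_i\ge d/n,\qquad \sum_i\pi_i=2d,\qquad \|t\|_\infty^2\le\sum_i\pi_it_i^2\quad\text{for }t\in\mathcal L.\tag{3}$$

**Sampled weights.** Draw $k$ independent indices with probabilities $\pi_i/2d$. Let $\tilde\pi_i$ be $2d/k$ times the number of draws of $i$, and let $\mu=\pi+\tilde\pi$. In this section and in Section 5.1,

$$\langle x,y\rangle=\sum_i\mu_ix_iy_i,\qquad\|x\|_2^2=\langle x,x\rangle,\qquad\|x\|_1=\sum_i\mu_i|x_i|.$$

Adjoints and conjugates refer to this inner product. Let $P$ be the orthogonal projection onto $\mathcal L$, and let $Q=I-P$. Define the sampled least-squares fit

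$$Sx=\arg\min_{t\in\mathcal L}\sum_i\tilde\pi_i(x_i-t_i)^2.$$

Every vector $S^*y$ is supported on the sampled indices.

**Augmentation.** Write $J(t)=\langle\alpha,t\rangle+D(t)$ with $\alpha_i=J_i'(0)/\mu_i$, and consider

$$\min_{t\in\mathcal L,\ v\in\mathbb R^n}\ \max_{u}\ \ \langle\alpha+u,t\rangle-D^*(u)+\tfrac12\|t-v\|_2^2 .$$

The proximal center $v$ is allowed to leave $\mathcal L$. For $x=(v,u)$, minimizing over $t$ gives

$$q(x)=Qv+P(\alpha+u),\qquad t(x)=v-q(x)=P(v-\alpha-u).\tag{4}$$

Apart from the term $D^*$, the saddle-point operator is $\mathcal F(x)=(q(x),\,q(x)-v)$.

**Probes.** Evaluating $q$ exactly would take a pass over the data, so we estimate it. Let $\gamma=P(\mu^{-1/2}\xi)$ with $\xi\sim\mathcal N(0,I_n)$, where powers of $\mu$ act coordinatewise. Let $b=\lceil n/d\rceil$. Draw $b$ independent uniform rows of the $\pm1$ Walsh–Hadamard matrix of order $2^{\lceil\log_2n\rceil}$. Truncate them to $n$ entries and multiply by $\mu^{-1/2}$ to get $h_1,\dots,h_b$. With $p=v-Sv$, set

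$$\hat q=\gamma\,\langle\gamma,\alpha+u-p\rangle+\frac1b\sum_{l=1}^bh_l\,\langle h_l,p\rangle .\tag{5}$$

Since $\langle y,p\rangle=\langle y-S^*y,v\rangle$, formula (5) needs only a *record* consisting of $\gamma$, $S^*\gamma$, the $b$ row indices and the vectors $S^*h_l$. A record has $O(n+bk)$ words and does not depend on $x$.

**Mirror step.** For a radius $\rho\ge4d$, let $\mathcal X=\{(v,u):\|v\|_1\le\rho,\ \|u\|_1\le\rho\}$. Put $\psi(s)=(1+|s|)\log(1+|s|)-|s|$, and let $V$ be the Bregman divergence of

$$\Psi(x)=2\rho\sum_i\mu_i\big(\psi(v_i)+\psi(u_i)\big)+\tfrac12\|v\|_2^2 .$$

Let $\Pi(y,f)$ minimize $\eta\langle f,x\rangle+\eta D^*(u)+V(x,y)$ over $\mathcal X$, to the tolerance given in Section 5.1. The step size is $\eta=1/(C\Lambda)$.

**Algorithm 1 (Augmented Sweep).**

1. Draw $\tilde\pi$. Write $T$ independent records to disk.
2. Set $x_0=y_0=0$ and $\hat{\mathcal F}_0=\mathcal F(0)$.
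3. For $j=1,\dots,T$:
   - Set $x_j=(v_j,u_j)=\Pi(y_{j-1},\hat{\mathcal F}_{j-1})$.
   - Read record $j$, compute $\hat q_j$ at $x_j$ by (5), and set $\hat{\mathcal F}_j=(\hat q_j,\hat q_j-v_j)$.
   - Set $y_j=\Pi(y_{j-1},\hat{\mathcal F}_j)$.
4. Let $\bar x=(\bar v,\bar u)$ be the average of $x_1,\dots,x_T$. Return $\bar t=t(\bar x)$ and the point $z$ defined by $J_i'(z_i)=\mu_i(\alpha_i+\bar u_i)$.

**Theorem 1 (Sweep).** *Assume (3), $n\le e^{O(\Lambda)}$ and $4d\le\rho\le e^{O(\Lambda)}$. Let $t^\circ$ minimize $J$ on $\mathcal L$, and let $\mathcal B=\{t\in\mathcal L:\sum_i\pi_i|t_i|\le\rho/3\}$. Suppose that*

$$t^\circ\in\mathcal B,\qquad\sum_i|J_i'(t_i^\circ)-J_i'(0)|\le\rho/2 .$$

*For $\epsilon_0>0$ and $\delta_0\in(0,1)$, take $k=\lceil Cd\Lambda/\delta_0^2\rceil$ and $T=\lceil C\rho^2\Lambda^2/(\delta_0\epsilon_0)\rceil$. Then with probability at least $1-\delta_0$:*

*(i) $J(z)+\nabla J(z)^T(t-z)\ge J(t^\circ)-\epsilon_0$ for all $t\in\mathcal B$;*

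*(ii) some $e$ with $\|e\|_\infty\le2\epsilon_0/\rho$ satisfies $J(\bar t-e)+\nabla J(0)^Te\le J(t^\circ)+\epsilon_0$.*

We will use $\rho$ and $\epsilon_0$ within polylogarithmic factors of $d$. The records then occupy $\tilde O(nd)$ words in total, about as much as the data.

## 4 Reweighted Augmented Sweeps

### 4.1 Algorithm

The state consists of a point $w$, an inverse temperature $\beta$, and a vector $c\in\mathbb R^n_{>0}$. The vector $c$ determines widths and weights

$$\sigma_i^2=a_i^T\big(A^T\mathrm{diag}(c)A\big)^{-1}a_i+\frac{d}{nc_i},\qquad\pi_i=c_i\sigma_i^2 .\tag{6}$$

These weights satisfy (3) for $\mathcal L=\{(a_i^Th/\sigma_i)_i:h\in\mathbb R^d\}$. The sum is $2d$ because leverage scores sum to $d$, and the last condition is the Cauchy–Schwarz inequality.

Each term of (2) is smoothed at its own width. With $\xi\sim\mathcal N(0,1)$, define

$$g_i(s,\sigma)=\beta\,\mathbb Ef_i(s+\sigma\xi),\qquad\kappa_i(s,\sigma)=\partial_s^2g_i(s,\sigma),\qquad G(w)=\sum_ig_i(a_i^Tw,\sigma_i).$$

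The parameters are $\delta=\Theta(\Lambda^{-1})$, $\rho=\Theta(d\Lambda^{5/2})$, $\epsilon_0=\Theta(d\Lambda^{-5})$ and $\delta_0=\Theta(\Lambda^{-2})$, with constants fixed in Section 5.3.

**Algorithm 2 (Reweighted Augmented Sweeps).**

1. Set $w=0$, $\beta=\beta_0:=m/(n\bar\Gamma^2)$, and $c_i=\beta_0m$ for all $i$.
2. While $\beta<d\Lambda^2/\epsilon$:
   - Compute $\sigma$ and $\pi$ by (6).
   - Run Algorithm 1 on $J_i(s)=g_i(a_i^Tw+\sigma_is,\sigma_i)-g_i(a_i^Tw,\sigma_i)$. It returns $z$ and $\bar t=(a_i^T\bar h/\sigma_i)_i$.
   - Set $\hat\kappa_i=\kappa_i(a_i^Tw+\sigma_iz_i,\sigma_i)$ and $\tau=\sum_i\sigma_i^2\hat\kappa_i$.
   - Update $w\leftarrow w+\frac34\bar h$ and $c\leftarrow(1-\delta)c+\delta\hat\kappa$.
   - If $\tau\le12d$, double $\beta$.
3. Return $w$.

Curvature is measured at the point $z$ supplied by the dual variables. The tangent at $z$ certifies that $F$ grows in every direction that receives new weight. This keeps the next subproblem within radius $\rho$.

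### 4.2 Analysis

**Theorem 2 (Number of Sweeps).** *On problem (2), with probability at least $0.95$, Algorithm 2 stops after $O(\Lambda^2)$ sweeps and returns $w$ with $F(w)-F^*\le\epsilon$.*

Adding up the cost of the sweeps gives the main result, stated in the notation of (1).

**Theorem 3 (I/O Complexity).** *Let (1) be $\Gamma$-bounded and let $r=\min(N,d)$. In the model of Section 2, a randomized algorithm finds $w$ with $F(w)-F^*\le\epsilon$, with probability at least $0.9$, using $\tilde O(Nd)$ words of disk and*

$$\tilde O\Big(K\Big(1+\frac r{\sqrt M}\Big)\Big)\tag{7}$$

*transfers. This is always $\tilde O(K^{3/2})$, and it is $\tilde O(K)$ if $r^2\le M$.*

The bound $\tilde O(K)$ is optimal up to logarithms. Consider ridge regression with all labels and the regularization parameter equal to one. Let $X$ be zero except for a random sign at a uniformly random position. A solution of small constant error determines the sign. An algorithm that reads a fraction $\phi$ of the entries succeeds with probability at most $\phi+1/2$, so $\Omega(K)$ transfers are necessary. We do not claim that (7) is optimal when $r^2\gg M$.

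**Corollary 1 (Arithmetic Cost).** *Suppose $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations. With unrestricted memory, the guarantee of Theorem 3 is attained with $\tilde O(Nd\,r^{\omega-2})$ arithmetic operations and $\tilde O(Nd)$ scalar subroutine calls.*

For $N\asymp d$ this is $\tilde O(d^\omega)$, without additive terms such as the $d^{2+1/6}$ of [14]. That work uses barrier oracles and also allows losses of constant dimension. For square linear programs the running time is due to [24], and for very tall problems the running times in [2, 16] are better.

### 4.3 Practical Issues

**Size of the bound.** The power of $\Lambda$ from our proof is large, and we have not optimized it. We report no experiments and do not analyze round-off.

**Use of the disk.** The method of [22] writes back only dual variables and accepts any in-memory solver. Ours writes $\tilde O(Nd)$ words per sweep and prescribes its own solver.

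**Scope.** The ratio $K$ counts all $Nd$ entries, so the theorem gains nothing from sparsity. Vector-valued losses and non-separable regularizers, which [22] allows, are not covered.

## References

[1] A. Aggarwal and J. Vitter. The input/output complexity of sorting and related problems. *CACM*, 1988.

[2] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[3] K. Chang and D. Roth. Selective block minimization for faster convergence of limited memory large-scale linear models. *KDD*, 2011.

[4] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[5] M. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

[6] J. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

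[7] J. Bunch and J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 1974.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[9] A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. Preprint, 2008.

[10] A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

[11] M. E. Khan and W. Lin. Conjugate-computation variational inference. *AISTATS*, 2017.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

[14] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

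[15] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

[16] Y. P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.

[17] M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

[18] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

[19] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[20] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] I. E. H. Yen, S.-W. Lin, and S.-D. Lin. A dual-augmented block minimization framework for learning with limited memory. *NIPS*, 2015.

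[23] H. Yu, C. Hsieh, K. Chang, and C. Lin. Large linear classification when data cannot fit in memory. *KDD*, 2010.

[24] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

## 5 Appendix-A. Convergence Analysis

### 5.1 Convergence of the Sweep

Since $\mu\ge\pi$, condition (3) gives $\|t\|_\infty\le\|t\|_2$ on $\mathcal L$. Combining this with $\|Py\|_2^2=\langle Py,y\rangle\le\|Py\|_\infty\|y\|_1$ yields

$$\|Py\|_\infty\le\|Py\|_2\le\|y\|_1\qquad\text{for all }y.\tag{8}$$

We also use the following standard inequality [9]. For martingale differences $\zeta_j\in\mathbb R^n$ with $n\ge2$,

$$\mathbb E\Big\|\sum_j\zeta_j\Big\|_\infty^2\le C\log n\sum_j\mathbb E\|\zeta_j\|_\infty^2 .\tag{9}$$

**Lemma 2 (Sampling).** *With probability at least $1-\delta_0/2$, every $t\in\mathcal L$ satisfies*

$$\sum_i\tilde\pi_it_i^2\ge\tfrac12\sum_i\pi_it_i^2,\qquad\sum_i\tilde\pi_i|t_i|\le2\sum_i\pi_i|t_i| .$$

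*Proof.* Let $k_i\in\mathcal L$ represent the functional $t\mapsto t_i$ in the $\pi$-weighted inner product. Then $k_i(j)=k_j(i)$. By (3), $\sum_j\pi_jk_i(j)^2\le1$ and $|k_i(j)|\le1$.

The sampled quadratic form is a sum of $k$ independent positive semidefinite operators of norm at most $2d/k$, and its mean is the identity. By the matrix Chernoff bound [21], its least eigenvalue is below $1/2$ with probability at most $de^{-k/(16d)}\le\delta_0/4$.

Let $Z\ge0$ be the supremum of $\sum_i(\tilde\pi_i-\pi_i)|t_i|$ over $t\in\mathcal L$ with $\sum_i\pi_i|t_i|\le1$. Let $i_l$ be the sampled indices and $s_l$ independent signs. Symmetrization and the contraction principle [12] give

$$\mathbb EZ\le2\,\mathbb E\sup_t\frac{2d}k\sum_ls_lt_{i_l}\le2\,\mathbb E\Big\|\frac{2d}k\sum_ls_lk_{i_l}\Big\|_\infty .$$

Each coordinate of the last sum has increments at most $2d/k$ and variance at most $2d/k$. Bernstein's inequality [8] gives $\mathbb EZ\le C\sqrt{d\log n/k}\le\delta_0/4$. Hence $Z\le1$ except with probability $\delta_0/4$. □

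From now on we condition on this event. It implies

$$\|Sy\|_2^2\le3\sum_i\tilde\pi_i(Sy)_i^2\le3\sum_i\tilde\pi_iy_i^2\le3\|y\|_2^2 .$$

Together with (8), it also gives $\|t\|_2\le\|t\|_1\le\rho$ for $t\in\mathcal B$.

**Lemma 3 (Probes).** *For every fixed $x$, we have $\mathbb E\hat q=q(x)$ and $\mathbb E\|\hat q-q(x)\|_\infty^2\le C\Lambda\|q(x)\|_2^2$.*

*Proof.* The two terms of $q$ in (4) are orthogonal. Since $S$ fixes $\mathcal L$, we have $p=(I-S)Qv$, and so $\|p\|_2\le3\|q\|_2$. Since $Sv\in\mathcal L$, we have $Qv=p-Pp$. Therefore

$$q=Py+p,\qquad y=\alpha+u-p,\qquad\|Py\|_2\le4\|q\|_2 .$$

The vector $\gamma$ is a standard Gaussian in $\mathcal L$. Its coordinates have variance at most one, because $\|t\|_\infty\le\|t\|_2$ on $\mathcal L$. Thus $\mathbb E\,\gamma\langle\gamma,y\rangle=Py$, and Cauchy–Schwarz gives $\mathbb E\|\gamma\|_\infty^2\langle\gamma,y\rangle^2\le C\log n\,\|Py\|_2^2$.

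The columns of the Hadamard matrix are orthogonal, so $\mathbb E\,h_l\langle h_l,p\rangle=p$ and $\mathbb E\langle h_l,p\rangle^2=\|p\|_2^2$. Also $\|h_l\|_\infty^2\le n/d\le b$. Each centered summand therefore has mean squared sup-norm at most $4b\|p\|_2^2$. By (9), their average has mean squared sup-norm at most $C\log n\,\|p\|_2^2$. □

**The mirror step.** We use the norm $\|x\|^2=\|v\|_1^2+\|v\|_2^2+\|u\|_1^2$. We have $\psi''(s)=1/(1+|s|)$, and on $\mathcal X$ we have $\sum_i\mu_i(1+|u_i|)\le4d+\rho\le2\rho$, and likewise for $v$. By Cauchy–Schwarz, $\Psi$ is $1$-strongly convex on $\mathcal X$. For $x=(t,u)$ with $t\in\mathcal B$ and $\|u\|_1\le\rho$, all coordinates are at most $\rho n/d$ in magnitude. Hence $V(x,0)=\Psi(x)\le C\rho^2\Lambda$.

To compute $\Pi(y,f)$, treat $u$ and $v$ separately. Replace the constraint on $u$ by a penalty $\lambda\|u\|_1$, so that each coordinate $u_i(\lambda)$ solves a monotone scalar equation. If $u(0)$ is feasible, take it. Otherwise we use three facts:

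- The function $\|u(\lambda)\|_1$ is nonincreasing.
- It vanishes once $\lambda\ge\eta\|f\|_\infty+e^{O(\Lambda)}$.
- It is $1$-Lipschitz where it is at most $\rho$, because $|du_i/d\lambda|\le(1+|u_i|)/2\rho$.

So $O(\Lambda+\log T+\log(1+\|f\|_\infty))$ bisection steps find a feasible $u(\lambda)$ with $\lambda(\rho-\|u(\lambda)\|_1)\le\rho^2/T$. The same procedure applies to $v$. The optimality condition of the penalized problem shows that the output $x^+$ satisfies, for all $x\in\mathcal X$,

$$\eta\big[\langle f,x^+-x\rangle+D^*(u^+)-D^*(u)\big]\le V(x,y)-V(x,x^+)-V(x^+,y)+2\rho^2/T.\tag{10}$$

**Proof of Theorem 1.**

*Step 1: regret.* Let $\zeta_j=\hat q_j-q(x_j)$ and $\zeta_0=0$. Record $j$ is independent of $x_j$ and of the earlier records, so the $\zeta_j$ are martingale differences.

The dual norm satisfies $\|(a,a')\|_*^2\le\min(\|a\|_2,\|a\|_\infty)^2+\|a'\|_\infty^2$. By (4) and (8), $\mathcal F=(q,-t)$ is $2$-Lipschitz. Consequently

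$$\|\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1}\|_*^2\le12\|x_j-x_{j-1}\|^2+6\|\zeta_j\|_\infty^2+6\|\zeta_{j-1}\|_\infty^2 .$$

Apply (10) to $y_j$ with test point $x$, and to $x_j$ with test point $y_j$. Add the two inequalities and use

$$\eta\langle\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1},x_j-y_j\rangle\le\eta^2\|\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1}\|_*^2+\tfrac14\|x_j-y_j\|^2 .$$

This bounds $\eta[\langle\hat{\mathcal F}_j,x_j-x\rangle+D^*(u_j)-D^*(u)]$ by

$$V(x,y_{j-1})-V(x,y_j)+\eta^2\|\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1}\|_*^2-\tfrac14\|x_j-y_j\|^2-\tfrac12\|x_j-y_{j-1}\|^2+\frac{4\rho^2}T .$$

Summed over $j$, the two negative squares are at most $-\frac18\sum_j\|x_j-x_{j-1}\|^2$. Hence, for $\eta\le1/10$ and all $x=(t,u)$ with $t\in\mathcal B$ and $\|u\|_1\le\rho$,

$$\sum_j\big[\langle\hat{\mathcal F}_j,x_j-x\rangle+D^*(u_j)-D^*(u)\big]\le\frac{C\rho^2\Lambda}\eta+12\eta\sum_j\|\zeta_j\|_\infty^2 .\tag{11}$$

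*Step 2: the augmentation absorbs the noise.* Write $q_j=q(x_j)$ and $t_j=t(x_j)$. Since $v_j=t_j+q_j$ and $Pq_j=P(\alpha+u_j)$, for $t\in\mathcal L$ we have

$$\langle\mathcal F(x_j),x_j-(t,u)\rangle=\|q_j\|_2^2+\langle\alpha+u,t_j\rangle-\langle\alpha+u_j,t\rangle .\tag{12}$$

Define

$$\mathrm{Gap}=\sup_{t\in\mathcal B,\ \|u\|_1\le\rho}\Big\{\big[\langle\alpha+u,\bar t\rangle-D^*(u)\big]-\big[\langle\alpha+\bar u,t\rangle-D^*(\bar u)\big]\Big\},$$

and let $\Sigma=\mathbb E\sum_j\|q_j\|_2^2$. Replacing $\hat{\mathcal F}_j$ by $\mathcal F(x_j)$ in (11) costs a mean-zero term that does not depend on $x$, plus at most $2\rho\|\sum_j\zeta_j\|_\infty$. By (12), convexity of $D^*$, Lemma 3 and (9),

$$T\,\mathbb E\,\mathrm{Gap}+\Sigma\le C\rho^2\Lambda/\eta+C\eta\Lambda\Sigma+C\rho\Lambda\sqrt\Sigma .$$

Here $\Sigma$ is finite because $\mathcal X$ is compact. Choose $\eta$ so that $C\eta\Lambda=1/2$. The last term is at most $\Sigma/2+C\rho^2\Lambda^2$. Thus $\mathbb E\,\mathrm{Gap}\le C\rho^2\Lambda^2/T\le\delta_0\epsilon_0/2$.

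*Step 3: conclusions.* Put $u_i^\circ=(J_i'(t_i^\circ)-J_i'(0))/\mu_i$. Then $\|u^\circ\|_1\le\rho/2$ and $\alpha+u^\circ\perp\mathcal L$. At $u=u^\circ$, the first bracket in Gap equals $J(t^\circ)$. The second bracket, as a function of $t$, is the tangent of $J$ at $z$, so it is at most $J(t^\circ)$ at $t^\circ$. Therefore $\mathrm{Gap}\ge0$, and Markov's inequality gives $\mathrm{Gap}\le\epsilon_0$ except with probability $\delta_0/2$.

Taking $u=u^\circ$ proves (i). For (ii), take $t=t^\circ$ and use the Fenchel duality identity

$$\max_{\|u\|_1\le\rho}\big[\langle u,\bar t\rangle-D^*(u)\big]=\min_e\big[D(\bar t-e)+\rho\|e\|_\infty\big].$$

It yields an $e$ with

$$\langle\alpha,\bar t\rangle+D(\bar t-e)+\rho\|e\|_\infty\le J(t^\circ)+\epsilon_0 .$$

The first two terms sum to $J(\bar t-e)+\nabla J(0)^Te$. By convexity of $D$ at $t^\circ$, this sum is at least $J(t^\circ)-\langle u^\circ,e\rangle\ge J(t^\circ)-\frac\rho2\|e\|_\infty$. Both claims in (ii) follow. □

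### 5.2 Gaussian Smoothing

Throughout Algorithm 2 we have $\beta\le2d\Lambda^2/\epsilon$, $\sigma_i^2\ge d/(nc_i)$, and

$$\beta m\le\kappa_i(s,\sigma)\le\beta(m+\bar\Gamma/\sigma).$$

Thus $\beta_0m\le\hat\kappa_i\le e^{O(\Lambda)}(1+\sqrt{c_i})$. By induction, $\beta_0m\le c_i\le e^{O(\Lambda)}$ in every round. In particular, $\sigma_i\ge\sigma_{\min}$ for some $\sigma_{\min}=e^{-O(\Lambda)}$.

We drop the index $i$, and omit the argument $\sigma$ when it is fixed. Gaussian integration by parts gives $\partial_\sigma g=\sigma\kappa$. So $g$ increases with $\sigma$, and $g\ge\beta f$. Let $\Delta(y,s)=g(y)-g(s)-g'(s)(y-s)$.

**Lemma 4.** *There is $\ell=\Theta(\sqrt\Lambda)$ such that the following hold for $\sigma\ge\sigma_{\min}$, all $s,y\in\mathbb R$ and $\theta\in(0,1]$. Part (a) also holds for $\sigma\ge\sigma_{\min}/2$.*

*(a) $|\sigma\partial_s\log\kappa|\le\ell$ and $|\sigma\partial_\sigma\log\kappa|\le\ell^2$.*

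*(b) $\sigma^2\kappa(s)\le C\ell^2\,(g(s)-\beta f(s))$.*

*(c) $\beta f(y)\ge g(s)+g'(s)(y-s)-\sigma^2\kappa(s)$.*

*(d) $\beta f(y)\ge g(s)+g'(s)(y-s)+\sigma\kappa(s)|y-s|/(C\ell)-C\sigma^2\kappa(s)$.*

*(e) $\sigma^2|\kappa(y)-\kappa(s)|\le C\theta\sigma^2\kappa(y)+C\ell^2\theta^{-2}\Delta(y,s)$.*

*(f) $\sigma|g'(y)-g'(s)|\le\ell\,\Delta(y,s)+C\sigma^2\kappa(y)/\ell$.*

*Proof.* (a) Let $\varphi$ be the Gaussian density, so that $\kappa=\beta\int\sigma^{-1}\varphi((x-s)/\sigma)\,df'(x)$. Normalize the integrand to a probability law for $\xi=(x-s)/\sigma$. The two logarithmic derivatives are $\mathbb E\xi$ and $\mathbb E\xi^2-1$ under this law. The measure $df'$ is $m\,dx$ plus a positive measure of mass at most $2\bar\Gamma$. So for $a\ge2$,

$$\mathbb E\xi^2\le1+a^2+\frac{2\bar\Gamma a^2\varphi(a)}{\sigma m}.$$

Take $a=C\sqrt\Lambda$ and $\ell=2a$.

(b) Integrate $\partial_\sigma g=\sigma\kappa$ over $[(1-\ell^{-2})\sigma,\sigma]$. On this interval $\kappa$ changes by a bounded factor, by (a).

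(c) Take expectations in $f(y)\ge f(s+\sigma\xi)+f'(s+\sigma\xi)(y-s-\sigma\xi)$, with $\xi$ standard Gaussian.

(d) Apply (c) at $s_1=s\pm\sigma/\ell$, with the sign of $y-s$. By convexity,

$$g(s_1)+g'(s_1)(y-s_1)\ge g(s)+g'(s)(y-s)+|g'(s_1)-g'(s)|\,\big(|y-s|-\sigma/\ell\big).$$

By (a), $|g'(s_1)-g'(s)|$ is within a constant factor of $\sigma\kappa(s)/\ell$, and $\kappa(s_1)\le C\kappa(s)$.

(e) Let $a=\theta\sigma/\ell$. If $|y-s|\le2a$, use (a). Otherwise write $\Delta(y,s)=\int|y-x|\kappa(x)\,dx$ over the interval between $s$ and $y$. Restricting to the piece of length $a$ at either end gives $\Delta(y,s)\ge a^2\max(\kappa(s),\kappa(y))/C$.

(f) Split $\int\kappa(x)\,dx$ over the same interval at distance $\sigma/\ell$ from $y$. The far part is at most $\ell\Delta(y,s)/\sigma$, and the near part is at most $C\sigma\kappa(y)/\ell$. □

### 5.3 Convergence of the Outer Loop

Consider block-diagonal matrices $Y=Y_1\oplus Y_2$, with $Y_1$ of size $d\times d$ and $Y_2$ diagonal of size $n\times n$. Give them the trace $\mathrm{tr}\,Y=\mathrm{Tr}\,Y_1+\frac dn\mathrm{Tr}\,Y_2$, so that $\mathrm{tr}\,I=2d$. Let $E_i=a_ia_i^T\oplus\mathbf e_i\mathbf e_i^T$ and $H=\sum_ic_iE_i$. Then (6) reads $\sigma_i^2=\mathrm{tr}(E_iH^{-1})$.

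Let $w^\circ$ minimize $G$, and define

$$\mathcal E^\circ=G(w^\circ)-\beta F^*\ge0,\qquad\Phi=\mathcal E^\circ+\tfrac12\mathrm{tr}\log H .$$

The bounds on $c$ give $|\mathrm{tr}\log H|\le Cd\Lambda$, and $\beta$ doubles $O(\Lambda)$ times. Fix a constant $C_1$ that is large compared with the constants in these two bounds, and set

$$\mathcal E=12C_1d\Lambda,\qquad W=\{w':\beta(F(w')-F^*)\le\mathcal E\},\qquad U=\sup_{w',w''\in W}\sum_ic_i\sigma_i|a_i^T(w'-w'')| .$$

Take $\delta=1/(C_2\ell^2)$, $\rho=C_3\ell^3\mathcal E$ and $\epsilon_0=d/(C_4\Lambda^5)$, with $C_2,C_3,C_4$ large and chosen in this order.

**Proof of Theorem 2.** We show that, as long as all sweeps succeed, every round begins with

$$\mathcal E^\circ\le\mathcal E/12,\qquad G(w)-\beta F^*\le\mathcal E,\qquad U\le\rho/3.\tag{13}$$

*Initialization.* Here $\beta_0m\sum_i\sigma_i^2=2d$. Also $F(0)-F^*\le n\bar\Gamma^2/2m$ and $\bar\Gamma\sigma_i\le m\sigma_i^2/2+\bar\Gamma^2/2m$. It follows that $G(0)-\beta_0F^*\le2d+1$. By strong convexity, $\beta_0m\sum_i(a_i^T(w'-w''))^2\le8\mathcal E$ for $w',w''\in W$. Cauchy–Schwarz then gives $U\le4\sqrt{d\mathcal E}\le\rho/3$.

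Now assume (13) at the start of a round. Put $\kappa_i^\circ=\kappa_i(a_i^Tw^\circ,\sigma_i)$, and mark updated quantities with $+$.

*Step 1: Theorem 1 applies.* Since $G\ge\beta F$, both $w$ and $w^\circ$ lie in $W$. So every $w'\in W$, including $w^\circ$, corresponds to a point $(a_i^T(w'-w)/\sigma_i)_i$ of $\mathcal B$. By Lemma 4(b),

$$\sum_i\sigma_i^2\kappa_i(a_i^Tw,\sigma_i)\le C\ell^2\mathcal E,\qquad\sum_i\sigma_i^2\kappa_i^\circ\le C\ell^2\mathcal E .\tag{14}$$

Since $\nabla G(w^\circ)=0$, we have $\sum_i\Delta_i(a_i^Tw,a_i^Tw^\circ)=G(w)-G(w^\circ)\le\mathcal E$. Lemma 4(f) now gives $\sum_i|J_i'(t_i^\circ)-J_i'(0)|\le C\ell\mathcal E\le\rho/2$. In the remaining steps, suppose that the sweep succeeds.

*Step 2: the measured curvature is accurate.* Let $\hat s_i=a_i^Tw+\sigma_iz_i$. Theorem 1(i) at $t^\circ$ says that $\sum_i\Delta_i(a_i^Tw^\circ,\hat s_i)\le\epsilon_0$. Apply Lemma 4(e) with $\theta$ a small multiple of $\Lambda^{-2}$. By (14) and the choice of $C_4$,

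$$\sum_i\sigma_i^2|\hat\kappa_i-\kappa_i^\circ|\le C\theta\ell^2\mathcal E+C\ell^2\theta^{-2}\epsilon_0\le d.\tag{15}$$

In particular, $\tau\le C\ell^2\mathcal E$.

*Step 3: the radius is preserved.* For $w'\in W$, sum Lemma 4(d) with $s=\hat s_i$ and $y=a_i^Tw'$. By Theorem 1(i), the tangent terms sum to at least $G(w^\circ)-\epsilon_0\ge\beta F^*-\epsilon_0$. Hence

$$\sum_i\hat\kappa_i\sigma_i|a_i^Tw'-\hat s_i|\le C\ell(\mathcal E+\epsilon_0+\tau)\le C\ell^3\mathcal E .$$

Since $H^+\succeq(1-\delta)H$, we have $\sigma_i^+\le(1-\delta)^{-1/2}\sigma_i$. Also $W^+\subseteq W$. The triangle inequality and the choice of $C_3$ give

$$U^+\le(1-\delta)^{1/2}U+C\delta\ell^3\mathcal E\le\rho/3 .$$

*Step 4: the iterate stays in the level set.* Theorem 1(ii) and convexity give

$$J(\tfrac34\bar t)\le\tfrac34J(\bar t-e)+\tfrac14J(3e)\le\tfrac34\big(J(t^\circ)+\epsilon_0\big)+\tfrac14\big[J(3e)-3\nabla J(0)^Te\big].$$

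We have $3\|e\|_\infty\le6\epsilon_0/\rho\le1/\ell$. By Lemma 4(a) and (14), the last bracket is at most $C\|e\|_\infty^2\ell^2\mathcal E\le d$. Thus

$$G(w^+)-\beta F^*\le\tfrac14\mathcal E+\tfrac34\mathcal E^\circ+d\le\mathcal E/3 .$$

By Lemma 4(a) and (b), replacing $\sigma_i$ by $\sigma_i^+$ increases $g_i$ by at most $C\delta\ell^2(g_i-\beta f_i)$. So at every point the change of widths multiplies $G-\beta F^*$ by at most $3/2$. Doubling $\beta$ multiplies it by $2$. This preserves the second invariant.

*Step 5: the potential.* Keep $\beta$ fixed for now. The matrices $\hat E_i=H^{-1/2}E_iH^{-1/2}/\sigma_i^2$ are positive semidefinite with trace one. Let

$$Y=\sum_i\sigma_i^2\hat\kappa_i\hat E_i,\qquad Z=\min(Y,4)-I,$$

where the minimum acts on eigenvalues. Then $\mathrm{tr}\,Y=\tau$, $-I\preceq Z\preceq3I$, and

$$H^{-1/2}H^+H^{-1/2}=I+\delta(Y-I)\succeq I+\delta Z .$$

It follows that $(\sigma_i^+)^2\le\sigma_i^2(1+\chi_i)$, where $\chi_i=\mathrm{tr}\big(\hat E_i[(I+\delta Z)^{-1}-I]\big)$. These numbers satisfy

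$$|\chi_i|\le3\delta,\qquad\chi_i\le-\delta\,\mathrm{tr}(\hat E_iZ)+18\delta^2 .$$

The function $g_i$ increases with $\sigma^2$ and has derivative $\kappa_i/2$ in that variable. Evaluate the new objective at the old minimizer $w^\circ$. By Lemma 4(a) and the choice of $C_2$, the change in $\mathcal E^\circ$ is at most

$$\frac12\sum_i\sigma_i^2\kappa_i^\circ\,(\chi_i+C\ell^2\delta^2)\le\frac\delta2\sum_i\sigma_i^2\kappa_i^\circ\Big(\frac14-\mathrm{tr}(\hat E_iZ)\Big)\le\frac\delta2\Big(\frac{\tau+d}4-\mathrm{tr}(YZ)+3d\Big).$$

The last inequality uses (15). For $\lambda\ge0$ we have $\lambda(\min(\lambda,4)-1)\ge3\lambda-4$, so $\mathrm{tr}(YZ)\ge3\tau-8d$. The change in $\frac12\mathrm{tr}\log H$ is at most $\frac\delta2(\tau-2d)$. Altogether, at fixed $\beta$,

$$\Phi^+-\Phi\le\frac\delta2(10d-\tau).$$

There are two cases.

- If $\tau>12d$, then $\beta$ is unchanged and $\Phi$ falls by at least $\delta d$.
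- If $\tau\le12d$, sum Lemma 4(c) with $s=a_i^Tw^\circ$ and $y=a_i^Tw^*$, where $w^*$ minimizes $F$. This gives $\mathcal E^\circ\le\sum_i\sigma_i^2\kappa_i^\circ\le13d$. After the change of widths, $\mathcal E^\circ\le\frac32\cdot13d$, and doubling $\beta$ adds this amount at most. So the round raises $\Phi$ by at most $25d$.

The second case occurs $O(\Lambda)$ times. Since $|\mathrm{tr}\log H|\le Cd\Lambda$, the first invariant holds by the choice of $C_1$. Since $\Phi\ge-Cd\Lambda$, the first case occurs $O(\Lambda/\delta)=O(\Lambda^2)$ times.

Take $\delta_0$ to be a small multiple of $\Lambda^{-2}$, so that all these sweeps succeed with probability at least $0.95$. On termination, $F(w)-F^*\le\mathcal E/\beta\le\epsilon$, because $\Lambda\ge12C_1$. □

## 6 Appendix-B. Implementation under Limited Memory

**Proof of Lemma 1.** Let $A$ stack $X$ above $I_d$. Add $\frac m2\|Aw\|^2$ to $F$, with the Euclidean norm and $m=\epsilon/(nd^2\Gamma^4)$. This raises the optimum by at most $\epsilon/2$.

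Next continue each $L_i$ and $R_j$ affinely outside $[-s_0,s_0]$, where $s_0=4\Gamma\sqrt n/m$. The resulting objective has the form (2) and is no larger than the previous one. By the tangents at zero, it is at least $F(0)+\frac m2\|Aw\|^2-\Gamma\sqrt n\|Aw\|$. So all its $\epsilon/2$-minimizers satisfy $\|Aw\|\le s_0$, where the two objectives agree. They are therefore $\epsilon$-minimizers of (1). This settles the case $d\le N$.

If $d>N$, make the same modifications, and let $L_i,R_j$ now denote the resulting $m$-strongly convex functions. The Fenchel dual is

$$\min_{y\in\mathbb R^N}\ \Theta(y)=\sum_jR_j^*\big(-(X^Ty)_j\big)+\sum_iL_i^*(y_i).$$

This is an instance of (1) with data $-X^T$ and $N$ variables. Each conjugate has derivative at most $(|s|+\bar\Gamma)/m$ in magnitude. The dual optimum consists of subgradients of the losses at the primal optimum $w^*$. So the dual is $e^{O(\Lambda)}$-bounded, and the first case applies to it.

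From a dual solution $y$, return $w_j=(R_j^*)'(-(X^Ty)_j)$. Each $R_j^*$ is $1/m$-smooth, so its Bregman divergence is at least $m/2$ times the squared difference of derivatives. Summing gives $\frac m2\|w-w^*\|^2\le\Theta(y)-\min\Theta$. The primal objective is $e^{O(\Lambda)}$-Lipschitz within unit distance of $w^*$, so dual accuracy $e^{-O(\Lambda)}$ suffices. □

**Proof of Theorem 3.** In the normal form, $d$ equals $r$ and $nd\le2KM$. We use three standard primitives [1, 6, 7].

- *Rearrangement.* Scanning or merge-sorting $s$ words takes $\tilde O(1+s/M)$ transfers. So does transposing, tiling or gathering entries, and so does a Walsh–Hadamard transform, which has $O(\log s)$ butterfly levels.
- *Products.* With tiles of $\Theta(M)$ words, a matrix product with dimensions $s_1,s_2,s_3$ takes
$$\tilde O\big(1+(s_1s_2+s_2s_3+s_1s_3)/M+s_1s_2s_3/M^{3/2}\big)$$
transfers. If one dimension is $\tilde O(n)$ and the others are $\tilde O(d)$, this is within (7).
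- *Inversion.* A positive definite $d\times d$ matrix is inverted by recursive Schur complements, stopping when a block fits in memory. This is also within (7).

Our parameters give $k=O(d\Lambda^5)$ and $T=O(d\Lambda^{14})$. We bound the cost of one round of Algorithm 2.

*Weights.* Formula (6) takes two products, an inversion and a scan. The sample $\tilde\pi$ is obtained by sorting $k$ uniform numbers and merging them with the prefix sums of $\pi/2d$.

*Writing the records.* Let $\bar A$ have rows $a_i/\sigma_i$. Then

$$P=\bar A\big(\bar A^T\mathrm{diag}(\mu)\bar A\big)^{-1}\bar A^T\mathrm{diag}(\mu),$$

$$S^*=\mathrm{diag}(\tilde\pi/\mu)\,\bar A\big(\bar A^T\mathrm{diag}(\tilde\pi)\bar A\big)^{-1}\bar A^T\mathrm{diag}(\mu).$$

Applying these factorizations from right to left to an $n\times T$ matrix gives all the vectors $\gamma$ and $S^*\gamma$.

The Walsh–Hadamard transform of the zero-padded columns of $\mathrm{diag}(\sqrt\mu)\bar A$ gives $\bar A^T\mathrm{diag}(\mu)h$ for all $O(n)$ possible probes $h$. One product with a matrix of size at most $k\times d$ then gives the nonzero entries of every $S^*h$. Gathering the $Tb$ selected vectors and sorting lays out the records in order. Their total size is $O(T(n+bk))=\tilde O(nd)$.

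*Reading the records.* A step of Algorithm 1 evaluates (5) with two Walsh–Hadamard transforms and $\tilde O(n)$ further operations, and then performs two mirror steps. Under (13), all inputs to the mirror steps have magnitude $e^{O(\Lambda)}$ unless some Gaussian sample exceeds $e^\Lambda$ in magnitude. Over the whole run, that event has probability below $0.05$. Each step thus consists of $\tilde O(1)$ scans and sorts of arrays of $\tilde O(n)$ words.

If these arrays fit in half the memory, they stay there, and only the records are read, in $\tilde O(K)$ transfers. Otherwise $M=\tilde O(n)$, so a step costs $\tilde O(1+n/M)=\tilde O(n/M)$ transfers. The $T$ steps again cost $\tilde O(K)$.

Computing $\mathcal F(0)$, $\bar h$, $z$ and $\hat\kappa$ takes $O(1)$ further products and scans. So one round is within (7), and by Theorem 2 there are $O(\Lambda^2)$ rounds. We abort if the budget is exceeded or a sampled Gram matrix is singular; both happen only on failure events already counted. Finally, $r^2\le Nd$ in the notation of (1), so $r/\sqrt M\le\sqrt K$. □

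**Proof of Corollary 1.** Each product or inversion above takes $\tilde O(nd^{\omega-1})$ operations, by splitting into $d\times d$ blocks. Everything else takes $\tilde O(nd)$ operations and scalar subroutine calls per round. In the notation of (1), $nd^{\omega-1}$ becomes $O(Nd\,r^{\omega-2})$. □
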